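# One Spare Slot Gives Polylogarithmic Regret in Linear Contextual Bandits with Known Isotropic Context Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems display slates of items whose embeddings are uncertain, and often observe only which item the user takes. We study this problem with linear utilities in dimension $d$ and independent Gaussian context uncertainty over $T$ rounds. Suppose the uncertainty is isotropic, with known item-specific scales in $[1/T,1]$. We show that a learner with $m+1$ slots has regret $d^2(m\log(mT))^{O(1)}$ against an oracle that knows the user and has $m$ slots. Candidate sets may be chosen adaptively and have any finite size, and the uncertainty need not decay. For fixed $m$, the factor $d^2$ is necessary, and without the spare slot the regret is $\Omega(\sqrt T)$. Knowing the uncertainty of each utility is also necessary. If the scales are hidden, or the covariances are known but only diagonal, then for fixed $m$ every learner has worst-case regret $\tilde\Omega(T^{2/5})$, already in dimension $O(\log T)$.

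## 1 Introduction

A recommender has to learn a user's taste while serving that user, and it has to do so with imperfect item embeddings. Wang et al. (2022) model each true embedding as a Gaussian vector around the learned one, and score items by relevance, diversity and uncertainty. They argue that estimating this *context uncertainty* is essential for long-term reward. Their theory concerns one item per round, requires the uncertainty to shrink like $1/\sqrt t$, and states a regret bound of order $\sqrt{dT}$ up to logarithms. Their simulations display several items and let the user take the best one.

Uncertainty plays a different role once the user chooses. If two hotels look equally good to the system, showing both is worth more than showing either, because the guest sees details that the embeddings miss. Can this extra value pay for exploration? We ask whether a learner with one spare slot can keep up with a system that knows the user from the start.

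There are two obstacles. First, the spare slot may be worth almost nothing, so its value cannot simply be subtracted from a $\sqrt T$ bound. Second, choices carry one-sided information. An item that is never chosen may be slightly worse than its competitors or far worse, and it may still belong to the best slate. Our contributions are the following.

1. We give an algorithm with $m+1$ slots and regret $d^2(m\log(mT))^{O(1)}$ against the best $m$-slate of every round (Theorem 1). It observes only choices. It assumes linear mean utilities and independent Gaussian noise with known standard deviations in $[1/T,1]$.
2. We show that, for fixed $m$, both the factor $d^2$ and the spare slot are necessary (Theorem 2).
3. We show that uncertainty estimates can reduce regret exponentially. For fixed $m$ and $d=\Theta(\log T)$, hiding the standard deviations raises the minimax regret from polylogarithmic to $\tilde\Omega(T^{2/5})$. The same lower bound holds for known diagonal covariances (Theorem 3).

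## 2 Related Work

**Context Uncertainty.** Kirschner and Krause (2019) and Wang et al. (2022) study linear bandits in which only a distribution over contexts is observed. Both use numerical rewards and give $\sqrt T$ bounds. We keep the Gaussian model of the latter paper and add user choice.

**Choice Feedback.** Contextual dueling bandits (Saha 2021; Bengs et al. 2022) and multinomial logit bandits (Lee and Oh 2024; Ann et al. 2026) also learn from choices. They score the learner by mean utilities, or compare it with an assortment of the same size, and obtain $\sqrt T$ rates. Gollapudi et al. (2021) obtain logarithmic regret when the user reveals the best of *all* candidates. For a weaker, local form of feedback, their bounds grow with the number of candidates.

**Extra Options.** The closest work is Bhaskara et al. (2023). With two probes per round and the winner's reward observed, they obtain regret $O(K^2\log T)$ against the best of $K$ fixed independent arms with arbitrary bounded distributions. They also treat online linear optimization with full information. The idea that the gain from a maximum can offset estimation error is theirs. Our setting has changing candidates, no reward observations and a slate as the benchmark, and our bound does not depend on $K$. Dai et al. (2026) study two-option menus in pricing. Trading knowledge for one extra competitor goes back to Bulow and Klemperer (1996).

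**Estimation Methods.** Our estimator is the online Newton step (Hazan et al. 2007), which Sakaue et al. (2025) applied to inverse optimization. On slates we use the stochastic gradient of the perturbed-maximum loss of Berthet et al. (2020).

## 3 Spare-Slot Exploration

We first set up the model. We then describe a diversity rule for pairs of items and the slates that the learner shows in all other rounds.

### 3.1 Notation and Slate Recommendation

**Notation.** The user is an unknown unit vector $\theta^*\in\mathbb R^d$. In round $t\le T$, the environment offers a finite nonempty set $\mathcal C_t$ of items, with visible embeddings $\|\mu_{t,k}\|\le1$. The environment may use $\theta^*$ and the past. Given everything so far, the true contexts $x^*_{t,k}\sim\mathcal N(\mu_{t,k},\Sigma_{t,k})$ are independent. The learner shows a nonempty slate $S_t\subseteq\mathcal C_t$. The user takes the displayed item with the largest utility $\theta^{*\top}x^*_{t,k}$, and the learner observes only its identity.

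Within a round we drop $t$ from item quantities. Let $\theta_t$ be the learner's estimate, and put

$$u_k=\mu_k^\top\theta^*,\qquad v_k=\mu_k^\top\theta_t,\qquad e_k=u_k-v_k,\qquad \sigma_k^2=\theta^{*\top}\Sigma_k\theta^*,\qquad \sigma_{kl}=\max(\sigma_k,\sigma_l).$$

The true and predicted utilities are $U_k=u_k+\sigma_k\xi_k$ and $V_k=v_k+\sigma_k\xi_k$, with the same independent standard normals $\xi_k$. Write $V_S=\max_{k\in S}V_k$, and write $S+b$ and $S-l$ for adding and removing an item. Define

$$F_v(S)=\mathbb E V_S,\qquad G_v(b|S)=F_v(S+b)-F_v(S),\qquad P_v(k|S)=\Pr(V_k=V_S).$$

These are the predicted slate value, marginal value and choice probability. The true quantities $U_S,F_u,G_u,P_u$ are defined in the same way.

**Regret.** The benchmark knows $\theta^*$ and the context distributions, and has $m\geq1$ slots:

$$\mathrm{Reg}_m(T)=\mathbb E\sum_{t=1}^T\Big[\max_{S\subseteq\mathcal C_t,\ 1\le|S|\le m}F_u(S)-F_u(S_t)\Big].$$

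**Parameters.** The algorithm takes the $\sigma_k$ as input. For a sufficiently large absolute constant $C_0$, let

$$Q=C_0m\ln(emT),\qquad \zeta=(QT)^{-8},\qquad L=8\sqrt{\ln(QT)},$$

$$\lambda_d=\sqrt{Qd},\qquad\lambda_u=Q^{-4},\qquad\lambda_r=\lambda_d^2/\lambda_u=Q^5d.$$

### 3.2 Diversity between Tied Items

The learner maintains a positive definite matrix $A_t$ and gives each pair of candidates the score

$$\lambda_d\|\mu_k-\mu_l\|_{A_t^{-1}}-\lambda_r|v_k-v_l|-\lambda_u\sigma_{kl}.\tag{1}$$

The first term is the determinantal diversity term of Wang et al. (2022), applied to a difference of embeddings. A positive score means that the items are nearly tied, differ in a poorly explored direction, and are not too noisy to compare. The learner then shows this pair alone, which we call a *duel*.

If no score is positive and $\|\theta^*-\theta_t\|_{A_t}\le\lambda_d$, then

$$|e_k-e_l|\le\lambda_r|v_k-v_l|+\lambda_u\sigma_{kl}\qquad\text{for all }k,l.\tag{2}$$

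Items of similar predicted relevance therefore have similar errors. Testing one of them tests the others, however many there are.

### 3.3 Using the Spare Slot

**Surplus.** Let $\hat S$ maximize $F_v(S)-|S|/T$ over $1\le|S|\le m$. Let $\hat b\notin\hat S$ maximize $G_v(b|\hat S)$, and call this maximum $\gamma$. It is the predicted value of the spare slot.

**Core.** Many items together can hide a useful candidate, so we run tests against a smaller slate $S_0\subseteq\hat S$. For $l\in\hat S$, let $l'$ be an imaginary independent copy of $l$, and put $c_v(l)=G_v(l'|\hat S)$. Split $\hat S$ into

$$Y=\{l\in\hat S:c_v(l)>10m\gamma\},\qquad N=\hat S\setminus Y.$$

If $\gamma\le1/T$ or $N=\emptyset$, set $S_0=\hat S$. Otherwise let $x_0$ be the median of $V_N$, let $a\in N$ maximize $\Pr(V_a>x_0)$, and set $S_0=Y+a$. Let $o$ be an item of $S_0$ with the smallest $\sigma_o$.

**Test Item.** A *type* is a pair $r\le R$ of powers of two in $[\zeta,1/\zeta]$. For a given type, take the items $b\notin S_0$ with $|v_b-v_o|\le R$ and $\sigma_b\le r/(8\lambda_u)$. Group them by

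$$\big(\lfloor8\lambda_rv_b/r\rfloor,\ \lfloor8L\sigma_b/r\rfloor\big).$$

The nonempty groups are called *cells*. The *upper* and *lower representatives* of a cell maximize and minimize $G_v(\cdot|S_0)$ over it. To draw a test item, choose uniformly a type, then a cell, then one of its two representatives. If the type has no cell, take $\hat b$.

**Algorithm 1.** Start with $\theta_1=0$ and $A_1=I$. In round $t$, set $y_t=0$ and carry out the first of steps 1–3 that applies, followed by step 4.

1. If $|\mathcal C_t|\le m+1$, show every item.
2. *Duel.* If a pair $k,l$ has positive score (1), show it. With $i$ the chosen item, $j$ the other, and $w=\lambda_d\|\mu_k-\mu_l\|_{A_t^{-1}}$, set $y_t=\lambda_u(\mu_i-\mu_j)/(20w)$.
3. *Slate round.* With probability $1-Q^{-3}$, show $\hat S+\hat b$. Otherwise draw a test item $b$ and show $S_0+b$. In the latter case, observe the choice $i$, independently draw $j'\sim P_v(\cdot|S_0+b)$, and set $y_t=Q^{-3}(\mu_i-\mu_{j'})$.
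4. Set $A_{t+1}=A_t+y_ty_t^\top$. Let $\theta_{t+1}$ be the projection of $\theta_t+A_{t+1}^{-1}y_t$ onto the unit ball in the norm $\|\cdot\|_{A_{t+1}}$.

The slate $\hat S$ can be found by enumeration. For fixed $m$, each round takes polynomially many arithmetic operations and one-dimensional integrations or root computations, which we treat as exact.

## 4 Theoretical Analysis

We show that in each slate round either the surplus covers the loss, or the test reveals a comparable amount of error. All proofs are in the Supplement.

**Assumption 1.** *Each utility standard deviation $\sigma_{t,k}$ lies in $[1/T,1]$ and is revealed together with $\mu_{t,k}$.*

This holds for known isotropic covariances $\Sigma_{t,k}=\sigma_{t,k}^2I$ with scales in that range. Wang et al. (2022) use isotropic covariances in their implementation.

### 4.1 Confidence Bound from Choices

Let $i$ and $j$ be the items of a slate $S$ that maximize $U$ and $V$, respectively. The *drift* of $S$ is

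$$D(S)=\sum_{k\in S}\big(P_u(k|S)-P_v(k|S)\big)e_k=\mathbb E[e_i-e_j].$$

It measures the part of the error that changes choices. It is nonnegative, because both terms on the right of

$$e_i-e_j=(U_i-U_j)+(V_j-V_i)\tag{3}$$

are nonnegative. In a slate round, let $\bar D_t$ be the mean of $D(S_0+b)$ over the test item $b$. In other rounds set $\bar D_t=0$.

**Lemma 1 (Confidence Bound).** *Under Assumption 1, there are at most $Q^{10}d^2$ duels. With probability at least $1-1/T$,*

$$\|\theta^*-\theta_t\|_{A_t}\le\lambda_d\ \text{ for all }t,\qquad\text{and}\qquad\sum_{t=1}^T\bar D_t\le Q^7d.$$

### 4.2 Regret Bound

The core loses little value, and no outside item can make one of its members redundant.

**Lemma 2 (Core).** *Under Assumption 1, the following hold in every slate round.*

*(a) $F_v(S\cup S_0)-F_v(S_0)\le Q^2\gamma$ for every set $S$ of at most $m+1$ candidates.*

*(b) $G_v(b|S_0)\le Q^2G_v(l|S_0+b-l)$ for all $b\notin S_0$ and $l\in S_0$.*

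*(c) $P_v(l|S_0)\geq1/(6T^2)$ for all $l\in S_0$.*

**Lemma 3 (One Round).** *Under Assumption 1, a slate round in which (2) holds has conditional expected regret at most $Q^{37}d\bar D_t+Q^5/T$.*

The bound in Lemma 3 is linear in the drift. Summing it therefore produces no factor $\sqrt T$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 shows at most $m+1$ items per round and satisfies*

$$\mathrm{Reg}_m(T)\le d^2\big(C_0m\ln(emT)\big)^{45}.$$

The benchmark of Wang et al. (2022) sees the true contexts. Against it we obtain the following.

**Corollary 1.** *Suppose Assumption 1 holds, $|\mathcal C_t|\le K$, and $\sigma_{t,k}\le1/\sqrt t$. With two slots, the expected regret against the item with the best true context is at most $\sqrt{8T\ln K}+d^2(C_0\ln(eT))^{45}$.*

### 4.3 Lower Bounds

**Theorem 2.** *The following worst-case bounds hold under Assumption 1, even with isotropic covariances and with all displayed utilities revealed.*

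*(a) If $d\geq16\ln(m+1)$ and $T\geq d^2$, every learner with $m+1$ slots has $\mathrm{Reg}_m(T)=\Omega\big(d^2/(m\ln(m+1))\big)$.*

*(b) If $T\geq m^2$, every learner with $m$ slots has $\mathrm{Reg}_m(T)=\Omega(\sqrt T/m)$.*

The last theorem shows that the learner does need to be told the standard deviations.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $T\geq\max(m+1,C)$ and $d\geq C\ln T$. There is a fixed, fully known sequence of embeddings and diagonal covariances $T^{-2}I\preceq\Sigma_{t,k}\preceq I$ on which every learner with $m+1$ slots has, for some unit vector $\theta^*$,*

$$\mathrm{Reg}_m(T)\geq\mathrm{Reg}_1(T)\geq c\,\frac{T^{2/5}}{(m\ln T)^{1/5}}.$$

*The same worst-case bound holds for isotropic covariances whose scales lie in $[1/T,1]$ and are hidden from the learner.*

## 5 Conclusion

With linear utilities and independent Gaussian noise of known scale in $[1/T,1]$, one spare slot makes up for not knowing the user, at a cost polylogarithmic in $T$. Without that slot, or without the scales in dimension of order $\log T$ and above, the worst-case cost is polynomial in $T$.

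The results are theoretical. The exponent 45 has not been optimized, and the algorithm is not intended for deployment as it stands. It remains open whether $T^{2/5}$ is the right rate for hidden scales, and whether the running time can be made polynomial in $m$. Embedding errors that persist across repeated displays to one user are outside our model.

## Supplement: Proofs

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $C_0$. Since $mL^2/Q\le64(\ln C_0+2)/C_0$, we may choose $C_0$ so that each such constant times $mL^2$ is at most $Q$. Assumption 1 is in force in Sections A.1–A.3.

We use the following facts throughout.

- $\Pr(|\xi_k|>L)\le\zeta^4$, $\ |e_k-e_l|\le4$, and $\mathbb E(V_k-V_l)^2\le6$.
- $F_v$ is monotone, and $G_v(b|S)$ decreases as $S$ grows.
- The distribution function $\Phi_S=\prod_{k\in S}\Phi_k$ of $V_S$ is log-concave. We set $\Phi_\emptyset=1$.
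- $F_v(S')-F_v(S)=\int(\Phi_S-\Phi_{S'})$. In particular, $G_v(b|S)=\int\Phi_S(1-\Phi_b)$.

The same statements hold for the true utilities.

### A.1 Gaussian Estimates

**Lemma 4 (Sensitivity).**

*(a) For $b\notin S$ and $l\in S$, let $p_l=\Pr(V_b>V_l=V_S)$. Then $\sigma_{bl}p_l\le L\,G_v(b|S)+\zeta$. The same holds with $U,u$ in place of $V,v$.*

*(b) Let $|S\cup S'|\le2m+1$ and $\eta\le1/Q$. Suppose that $|v'_k-v_k-c|\le\eta\sigma_k$ on $S\cup S'$ for some real $c$. Then*

$$\big|[F_{v'}(S')-F_{v'}(S)]-[F_v(S')-F_v(S)]\big|\le\eta Q\,\mathbb E|V_{S'}-V_S|+\zeta.$$

*Proof.* (a) The derivative of $G_v(b|S)=\mathbb E(V_b-V_S)_+$ in $v_l$ is $-p_l$, and its derivative in $v_b$ is at least $p_l$. For $k\in\{b,l\}$, Gaussian integration by parts gives

$$\sigma_k\,\partial_{v_k}G_v(b|S)=\mathbb E[\xi_k(V_b-V_S)_+].$$

The event $|\xi_k|\le L$ contributes at most $L\,G_v(b|S)$ in absolute value. Its complement contributes $O(\zeta^2)$, by Cauchy–Schwarz and $(V_b-V_S)_+\le|V_b-V_l|$.

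(b) The variable $Z=V_{S'}-V_S$ is unchanged by a common shift, so we may take $c=0$. Put $\eta_k=(v'_k-v_k)/\sigma_k$. The left side equals $|\mathbb E[Z(W-1)]|$, where $W=\exp\sum_k(\eta_k\xi_k-\eta_k^2/2)$. If all $|\xi_k|\le L$, then $|\ln W|\le\eta Q/2\le1/2$, so $|W-1|\le\eta Q$. By Hölder's inequality, the remaining event contributes at most

$$\|Z\|_4\,\|W-1\|_4\,\sqrt{3m\zeta^4}\lesssim m\zeta^2,$$

which is below $\zeta$. ∎

**Lemma 5 (Errors Change Choices).** *Let $|S|\le m+1$, let $k,l\in S$ be distinct, and put $x=|e_k-e_l|/\sigma_{kl}$.*

*(a) If $P_v(k|S)$ and $P_v(l|S)$ are both at least $p\geq\zeta^3$, then $|v_k-v_l|\le2L\sigma_{kl}$ and*

$$D(S)\gtrsim\frac{p\,\sigma_{kl}}{m^2L}\,x\min(1,x).$$

*(b) If $G_v(k|S-k)$ and $G_v(l|S-l)$ are both at least $g\geq2\zeta$, then $|v_k-v_l|\le2L\sigma_{kl}$ and $D(S)\geq Q^{-2}g\,x\min(1,x)$.*

*Proof.* (a) Write $\sigma=\sigma_{kl}$. If $|v_k-v_l|>2L\sigma$, one of the two items wins with probability at most $2\zeta^4<p$. This proves the first claim.

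We may assume $e_k>e_l$. Put $\delta=(e_k-e_l)/m$. Sorting $S$ by $e$ gives a partition $S=S^+\cup S^-$ with $k\in S^+$, $l\in S^-$, and $\min_{S^+}e-\max_{S^-}e\geq\delta$. On the event $0<V_{S^-}-V_{S^+}<\delta$, the predicted winner $j$ is in $S^-$ and the true winner $i$ is in $S^+$. By (3),

$$D(S)\geq\delta\Pr(0<V_{S^-}-V_{S^+}<\delta)=\delta\int\phi\,h\,\Phi_S,$$

where

$$\phi(y)=1-\frac{\Phi_{S^+}(y-\delta)}{\Phi_{S^+}(y)},\qquad h=\frac{\Phi'_{S^-}}{\Phi_{S^-}}.$$

Both functions are nonnegative, and both are nonincreasing by log-concavity. Let $I=[v_k-3L\sigma,\ v_k+6L\sigma]$. Chebyshev's integral inequality for the weight $\Phi_S$ on $I$ gives

$$\int\phi\,h\,\Phi_S\geq\frac{\int_I\phi\,\Phi_S\,\int_Ih\,\Phi_S}{\int_I\Phi_S}.$$

Let $W\in[0,1]$ be the fraction of $I$ that lies above $V_S$, and set

$$\alpha=\mathbb E[W;\ j\in S^+,\ V_S\in I],\qquad\beta=\Pr(j\in S^-,\ V_S\in I).$$

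Then $\int_Ih\,\Phi_S=\beta$ and $\int_I\Phi_S=|I|\,\mathbb EW\le|I|(\alpha+\beta+\zeta^4)$. Also,

$$\int_I\phi\,\Phi_S=\mathbb E\big|I\cap[V_S,\ V_{S^+}+\delta)\big|\geq\alpha\min(|I|,\delta).$$

Except with probability $2\zeta^4$, both $V_k$ and $V_l$ lie in the lower two thirds of $I$. Hence $\alpha\geq p/6$ and $\beta\geq p/2$. Combining these bounds gives $D(S)\gtrsim p\,\delta\min(1,\delta/|I|)$, which proves (a).

(b) We have $g\le\mathbb E[V_k-V_l;\ j=k]\le\sqrt{6P_v(k|S)}$, and likewise for $l$. So both choice probabilities are at least $\zeta^3$, and (a) gives $|v_k-v_l|\le2L\sigma$. The first inequality now yields $g\le4L\sigma P_v(k|S)+\zeta$, and likewise for $l$. Both probabilities are therefore at least $g/(8L\sigma)$. Apply (a) with $p$ equal to the smaller of them. ∎

### A.2 Confidence Bound from Choices

*Proof of Lemma 1.* In a duel $w>\lambda_u/T$, so $\|y_t\|\le T$ in every round. Thus

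$$\Lambda:=\ln\det A_{T+1}\le d\ln(1+T^3)\lesssim dL^2.$$

Put $\omega=\lambda_u^2/\lambda_d^2=\lambda_u/\lambda_r$. A duel has $\|y_t\|^2_{A_t^{-1}}=\omega/400$, so it increases $\ln\det A_t$ by at least $\omega/800$. The number of duels is therefore at most $800\Lambda/\omega\le Q^{10}d^2$.

Let $\Psi_t=\|\theta^*-\theta_t\|_{A_t}^2$ and $X_t=y_t^\top(\theta^*-\theta_t)$. The projection does not increase the distance to $\theta^*$, so

$$\Psi_{t+1}\le\Psi_t+X_t^2-2X_t+\|y_t\|^2_{A_{t+1}^{-1}}.\tag{4}$$

By the matrix determinant lemma, the last terms sum to at most $\Lambda$. We now bound $\mathbb E\exp(X_t^2-2X_t)$, conditionally on the past and the current candidates, when $\Psi_t\le\lambda_d^2$. We use

$$\exp(x^2-2x)\le1-2x+7x^2\qquad\text{for }|x|\le1/3.$$

*Duels.* Label the pair so that $\delta=e_k-e_l\in[0,w]$. Then $X_t=\pm\lambda_u\delta/(20w)$, with the plus sign when $k$ is chosen. If $\delta<2w/\lambda_r$, then $|X_t|\le\omega/10$, so $X_t^2-2X_t\le\omega$.

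Otherwise, the positive score implies $u_k-u_l\geq\delta/2$. It also implies that $U_k-U_l$ has standard deviation at most $\sqrt2w/\lambda_u$. Hence

$$\Pr(k\text{ chosen})-\Pr(l\text{ chosen})\geq\frac{\lambda_u\delta}{4w}=5|X_t|,$$

so $\mathbb EX_t\geq5X_t^2$. In both cases $\mathbb E\exp(X_t^2-2X_t)\le\exp(\omega)$.

*Slate rounds.* Fix a tested slate $S$. By (3), $\mathbb E(e_i-e_j)^2\le4D(S)$. Lemma 5(a), together with $\sigma_{kl}\le1$, gives for every pair

$$\min\big(P_v(k|S),P_v(l|S)\big)(e_k-e_l)^2\lesssim m^2L\,D(S)+\zeta^3.$$

Multiplying by the larger probability and summing over pairs gives $\mathbb E(e_j-e_{j'})^2\lesssim m^3L\,D(S)+m\zeta^3$. Consequently $7\,\mathbb E(e_i-e_{j'})^2\le Q^3D(S)+\zeta$. Averaging over the learner's randomization,

$$\mathbb EX_t=Q^{-6}\bar D_t,\qquad7\,\mathbb EX_t^2\le\mathbb EX_t+\zeta.$$

Therefore $\mathbb E\exp(X_t^2-2X_t)\le\exp(-Q^{-6}\bar D_t+\zeta)$.

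*Conclusion.* The process

$$\exp\sum_{s\le t}\Big(X_s^2-2X_s+Q^{-6}\bar D_s-\omega\mathbf 1[s\text{ is a duel}]-\zeta\Big),$$

stopped at the first $t$ with $\Psi_{t+1}>\lambda_d^2$, is a nonnegative supermartingale. By Ville's inequality, it never exceeds $T$ with probability at least $1-1/T$. On this event, (4) gives, up to and including the stopping time,

$$\Psi_{t+1}+Q^{-6}\sum_{s\le t}\bar D_s\le2+801\Lambda+\ln T\le Qd=\lambda_d^2.$$

So the process never stops, and both remaining claims follow. ∎

### A.3 Regret Bound

*Proof of Lemma 2.* No swap improves $\hat S$, so

$$G_v(l|\hat S+b-l)\geq G_v(b|\hat S)\qquad\text{for }b\notin\hat S,\ l\in\hat S+b.\tag{5}$$

If $|\hat S|\geq2$, the size penalty gives $1/T\le G_v(l|\hat S-l)\le\sqrt{6P_v(l|\hat S)}$ for each $l\in\hat S$. Since $S_0\subseteq\hat S$, this proves (c), which is trivial when $|\hat S|=1$. If $S_0=\hat S$, then (a) follows from the definition of $\gamma$, and (b) follows from (5).

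Now let $S_0=Y+a$. For an item $k$, put $t_k=\int_{x_0}^\infty\Phi_Y(1-\Phi_k)$. Since $\Phi_N\geq1/2$ above $x_0$,

$$t_k\le2c_v(k)\le20m\gamma\quad(k\in N),\qquad t_k\le2G_v(k|\hat S)\quad(k\notin\hat S).\tag{6}$$

Let $z=(x_0-v_a)/\sigma_a$. The choice of $a$ gives $1/(2m)\le\Pr(\xi>z)\le1/2$, so $0\le z\le\sqrt{2\ln m}$. A standard normal satisfies $\mathbb E(z-\xi)_+\le1+z$ and $\mathbb E(\xi-z)_+\gtrsim\Pr(\xi>z)/(1+z)$. The ratio $\kappa=\mathbb E(z-\xi)_+/\mathbb E(\xi-z)_+$ therefore satisfies $\kappa\lesssim mL^2$. Moreover,

$$\int_{-\infty}^{x_0}\Phi_Y\Phi_a\le\Phi_Y(x_0)\,\mathbb E(x_0-V_a)_+=\kappa\,\Phi_Y(x_0)\,\mathbb E(V_a-x_0)_+\le\kappa t_a.\tag{7}$$

Splitting the integral at $x_0$ gives

$$F_v(\hat S)-F_v(S_0)=\int\Phi_Y\Phi_a(1-\Phi_{N-a})\le\kappa t_a+\sum_{k\in N-a}t_k\lesssim m^2L^2\gamma.$$

Adding $m+1$ items to $\hat S$ gains at most $(m+1)\gamma$. This proves (a).

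In particular, $G_v(b|S_0)\le Q^2\gamma$. For (b), write $h=G_v(l|S_0+b-l)$ and consider three cases.

- If $b\in\hat S$, then $h\geq G_v(l|\hat S+\hat b-l)\geq\gamma$ by (5).
- If $b\notin\hat S$ and $l\in Y$, then $h\geq\int\Phi_{\hat S}\Phi_b(1-\Phi_l)\geq c_v(l)-G_v(b|\hat S)\geq\gamma$.
- If $b\notin\hat S$ and $l=a$, then (5) and (6) give $t_b\le2h$. Since $h=\int\Phi_Y\Phi_b(1-\Phi_a)$, we also have $t_a\le h+t_b\le3h$. By (7), $G_v(b|S_0)\le\kappa t_a+t_b\le(3\kappa+2)h$.

Each case gives (b). ∎

The next lemma describes what one test reveals.

**Lemma 6.** *Let $b\notin S_0$, $g=G_v(b|S_0)$ and $D=D(S_0+b)$.*

*(a) Suppose $g\geq2Q^2\zeta$. Then all $k,l\in S_0+b$ satisfy $|v_k-v_l|\le2L\sigma_{kl}$ and $g\,x\min(1,x)\le Q^4D$, where $x=|e_k-e_l|/\sigma_{kl}$.*

*(b) $G_u(b|S_0)\le Qg+Q^5D+Q^3T\zeta$.*

*Proof.* By Lemma 2(b), every item of $S_0+b$ has marginal value at least $g/Q^2$ in that slate. Lemma 5(b) then gives (a).

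For (b), suppose that $b$ is the true winner, and let $l$ maximize $V$ over $S_0$. Then

$$U_b-U_{S_0}\le(V_b-V_l)+(e_b-e_l).$$

If $V_b<V_l$, the right side is at most $e_i-e_j$. Otherwise it is at most $(V_b-V_{S_0})_++|e_b-e_l|$. Put $x_l=|e_b-e_l|/\sigma_{bl}$. Taking expectations and using Lemma 4(a),

$$G_u(b|S_0)\le D+g+\sum_{l\in S_0}p_l|e_b-e_l|\le D+g+(Lg+\zeta)\sum_{l\in S_0}x_l.$$

If $g\geq2Q^2\zeta$, part (a) gives $gx_l\le g+Q^4D$, so the last term is at most $2Lm(g+Q^4D)$. Otherwise it is at most $Q^3T\zeta$, because $x_l\le4T$. ∎

We now pass from the tested items to all items. Put $\mathcal E=Q^{12}d\bar D_t$. Call an item $k$ *calibrated* if $|e_k-e_o|\le6\lambda_u\sigma_{ko}$.

**Lemma 7.** *Suppose (2) holds in a slate round, and let $b\notin S_0$.*

*(a) If $G_v(b|S_0)\geq\max(Q^{17}\mathcal E,\sqrt\zeta)$, then every item of $S_0+b$ is calibrated.*

*(b) $G_u(b|S_0)\le Q^2G_v(b|S_0)+Q^8\mathcal E+\sqrt\zeta$.*

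*Proof.* There are at most $L^4$ types, and type $(r,R)$ has $O\big((\lambda_rR/r)(L/\lambda_u)\big)$ cells. Each representative $b'$ of this type is therefore drawn with probability at least $r/(RQ^{12}d)$. Drifts are nonnegative, so

$$D(S_0+b')\le(R/r)\,\mathcal E.\tag{8}$$

If $b$ and $b'$ share a cell, then (2) and the definition of a cell give

$$|e_b-e_{b'}|\le r/4,\qquad|v_b-v_{b'}|\le r/8,\qquad L|\sigma_b-\sigma_{b'}|\le r/8.\tag{9}$$

(a) Choose powers of two $r\in[8\lambda_u\sigma_{bo},16\lambda_u\sigma_{bo})$ and $R\in[2L\sigma_{bo},4L\sigma_{bo})$. Then $R/r\le Q^5$. By Lemma 6(a), $b$ belongs to a cell of this type. Let $b'$ be the upper representative of that cell.

For $k\in S_0+b'$ and $x=|e_k-e_o|/\sigma_{ko}$, Lemma 6(a) and (8) give

$$x\min(1,x)\le\frac{Q^9\mathcal E}{G_v(b'|S_0)}\le Q^{-8}=\lambda_u^2.$$

Thus $x\le\lambda_u$, and $S_0$ is calibrated. By (9), $\sigma_{b'o}\le2\sigma_{bo}$. Hence $|e_b-e_o|\le r/4+2\lambda_u\sigma_{bo}\le6\lambda_u\sigma_{bo}$.

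(b) We may assume that $\rho:=G_u(b|S_0)\geq\sqrt\zeta$. Put $q(y)=\Pr(U_b-U_{S_0}>y)\le6/y^2$, so that $\rho=\int_0^\infty q(y)\,dy$. The part of the integral outside $[2\zeta,1/\zeta]$ is at most $8\zeta$. Splitting the rest into dyadic intervals, we find a power of two $r\in[\zeta,1/\zeta]$ such that $q=q(r)$ satisfies

$$rq\geq\frac{\rho}{2L^2},\qquad\text{and hence}\qquad q\geq\frac{(rq)^2}{6}\geq\zeta^2.$$

Apply Lemma 4(a) to the true utilities and sum over $l\in S_0$. Since $o$ is the least noisy item of $S_0$, this gives $\sigma_{bo}q\le m(L\rho+\zeta)$. Thus $\sigma_{bo}\lesssim mL^3r$.

Let $R$ be the smallest power of two that is at least $\max(r,|v_b-v_o|)$. Then $b$ lies in a cell of type $(r,R)$. Let $b'$ be its lower representative. By (9), we have $\sigma_{b'o}\lesssim mL^3r$, and $u_{b'}+\sigma_{b'}\xi_b\geq U_b-r/2$ whenever $|\xi_b|\le L$. Both $U_b$ and $U_{b'}$ are independent of $U_{S_0}$, so

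$$\Pr(U_{b'}-U_{S_0}>r/2)\geq q-\zeta^4\geq q/2.\tag{10}$$

*Case $R\le Q^2r$.* By (10), $G_u(b'|S_0)\geq\rho/(8L^2)$. Lemma 6(b), inequality (8), and $G_v(b'|S_0)\le G_v(b|S_0)$ give

$$\rho\le8L^2\big(Q\,G_v(b|S_0)+Q^7\mathcal E+Q^3T\zeta\big).$$

This implies the claim.

*Case $R>Q^2r$.* Now $|v_{b'}-v_o|\geq R/4$ and $L\sigma_{b'o}\le R/16$. Except with probability $2\zeta^4$, the difference $V_{b'}-V_o$ has the sign of $v_{b'}-v_o$ and magnitude at least $R/8\geq1/T$.

Suppose $v_{b'}>v_o$. Then Lemma 2(c) gives $G_v(b'|S_0)\geq1/(7T^3)$, while

$$G_v(o|S_0+b'-o)\le\mathbb E(V_o-V_{b'})_+\lesssim\zeta^2.$$

This contradicts Lemma 2(b). Hence $v_{b'}<v_o$, and (3) and (10) give

$$D(S_0+b')\geq(q/2-2\zeta^4)\,R/8\gtrsim qR.$$

By (8), $\rho\le2L^2rq\lesssim L^2\mathcal E$, which again implies the claim. ∎

*Proof of Lemma 3.* Let $S^*$ be a best slate of size at most $m$ under $u$. Every slate that the learner might show in this round contains $S_0$.

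*Case 1: $\gamma\le\max(Q^{20}\mathcal E,1/T)$.* By Lemmas 7(b) and 2(a), the regret is at most

$$\sum_{b\in S^*\setminus S_0}G_u(b|S_0)\le m\big(Q^4\gamma+Q^8\mathcal E+\sqrt\zeta\big)\le Q^{25}\mathcal E+Q^5/T.$$

This is the claimed bound.

*Case 2: $\gamma>\max(Q^{20}\mathcal E,1/T)$.* We show that the expected regret is negative. Since $\gamma>1/T$, the slate $\hat S$ has exactly $m$ items and maximizes $F_v$ among slates of size at most $m$.

Call an item *active* if it is in $S_0$ or has $G_v(\cdot|S_0)\geq Q^{-3}\gamma$. By (5), every item of $\hat S+\hat b$ is active. By Lemma 7(a), all active items are calibrated; for $S_0$, apply it with $b=\hat b$. By Lemma 7(b),

$$G_u(b|S_0)\le3\gamma/Q\le\gamma/(10m)\qquad\text{for inactive }b.\tag{11}$$

*Step 1: values of calibrated slates.* Write $\Delta_v(S)=F_v(S)-F_v(S_0)$, and define $\Delta_u$ likewise. Put $\tau=12Q^{-3}$. We claim that a slate $S$ of at most $m+1$ calibrated items, possibly including an independent copy, satisfies

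$$|\Delta_u(S)-\Delta_v(S)|\le\tau\,\mathbb E|V_S-V_{S_0}|+\zeta.\tag{12}$$

For the upper bound on $\Delta_u(S)$, let $c=e_o+6\lambda_u\sigma_o$. Raise the mean of each $k\in S$ with $\sigma_k<\sigma_o$ from $u_k$ to $v_k+c$. None of these items is in $S_0$, so this can only increase $\Delta_u(S)$. Every resulting mean on $S\cup S_0$ is within $12\lambda_u\sigma_k$ of $v_k+c$, and Lemma 4(b) applies. For the lower bound, lower the same means using $c=e_o-6\lambda_u\sigma_o$.

If $S$ contains no copy, Lemma 2(a) gives

$$\mathbb E|V_S-V_{S_0}|=2\Delta_v(S\cup S_0)-\Delta_v(S)\le2Q^2\gamma-\Delta_v(S).$$

Since $2\tau Q^2\gamma+\zeta\le\gamma/20$, such a slate satisfies

$$\Delta_u(S)\le\max(\Delta_v(S),0)+\frac\gamma{20},\qquad\text{and}\qquad\Delta_u(S)\geq\Delta_v(S)-\frac\gamma{20}\ \text{ if }\Delta_v(S)\geq0.\tag{13}$$

*Step 2: $Y\subseteq S^*$.* By (11) and (13), $G_u(b|\hat S)\le2\gamma$ for every $b\notin\hat S$. With $W=\hat S\cup S^*$, it follows that

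$$\Theta:=F_u(W)-F_u(\hat S)\le2m\gamma.$$

Let $l\in Y$. Applying (12) to $\hat S+l'$ and (13) to $\hat S$ gives

$$c_u(l):=G_u(l'|\hat S)\geq(1-\tau)c_v(l)-\gamma/10>5m\gamma.$$

Suppose $l\notin S^*$. Using the distribution functions of the true utilities,

$$G_u(l|W-l)\geq\int\Phi_W(1-\Phi_l)\geq c_u(l)-\int(\Phi_{\hat S}-\Phi_W)=c_u(l)-\Theta.$$

Hence $F_u(S^*)\le F_u(W-l)\le F_u(\hat S)+2\Theta-c_u(l)<F_u(\hat S)$. This contradicts the optimality of $S^*$.

*Step 3: removing inactive items.* By Step 2, at most one item of $S_0$ is missing from $S^*$. If $S^*$ contains an inactive item, let $S'$ consist of $S_0$ and the active items of $S^*$. Otherwise let $S'=S^*$. In both cases $S'$ has at most $m$ items, all of them active, and (11) gives $F_u(S^*)\le F_u(S')+\gamma/10$.

By (13) and the optimality of $\hat S$,

$$\Delta_u(S^*)\le\Delta_v(\hat S)+\frac{3\gamma}{20}\le2Q^2\gamma,\qquad\Delta_u(\hat S+\hat b)\geq\Delta_v(\hat S)+\frac{19\gamma}{20}.$$

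Showing $\hat S+\hat b$ therefore has regret at most $-4\gamma/5$. A test has regret at most $2Q^2\gamma$ and occurs with probability $Q^{-3}$. The expected regret is negative. ∎

*Proof of Theorem 1.* The regret of any round is at most $2+\sqrt{2\ln m}\le Q$. It is nonpositive when all candidates are shown. On the event of Lemma 1, inequality (2) holds in every slate round. Summing the conditional expected regrets and using Lemma 3,

$$\mathrm{Reg}_m(T)\le Q\cdot Q^{10}d^2+Q^{37}d\cdot Q^7d+Q^5+Q\le Q^{45}d^2.$$

The final term $Q$ accounts for the failure event of Lemma 1. ∎

*Proof of Corollary 1.* In round $t$, $\mathbb E\max_kU_k\le\max_ku_k+\sqrt{2\ln K/t}$. Sum over $t$ and apply Theorem 1 with $m=1$. ∎

### A.4 Lower Bounds

*Proof of Theorem 2.* (a) We use the standard hypercube instance and the information argument of Russo and Zou (2016). Draw $\theta^*$ uniformly from $\{\pm d^{-1/2}\}^d$. Offer every point of this cube, with $\sigma^{-2}=32\ln(m+1)$. The oracle's value is at least 1. A slate of at most $m+1$ items has $F_u(S)\le\max_{k\in S}u_k+1/4$.

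Let $H$ consist of the history after $n$ rounds and the next slate. Flipping one coordinate of $\theta^*$ changes every mean by $2/d$. Independence of the coordinates and the chain rule for relative entropy give

$$I(\theta^*;H)\le\sum_{i=1}^dI(\theta_i^*;H\mid\theta^*_{-i})\le\frac{2n(m+1)}{d\sigma^2}.$$

This is at most $d/16$ when $n\le n_0:=d^2\sigma^2/(32(m+1))$.

For a fixed candidate, $\mathbb E\exp(du_k/2)\le\exp(d/8)$. The Donsker–Varadhan inequality therefore yields

$$\frac d2\,\mathbb E\max_{k\in S_{n+1}}u_k\le I(\theta^*;H)+\ln(m+1)+\frac d8\le\frac d4.$$

Each of the first $\lceil n_0\rceil$ rounds has expected regret at least $1/4$. In all later rounds, offer a single item.

(b) Let $f$ be a unit vector, $\theta^*=\pm f$, and $\delta=1/(8\sqrt T)$. Offer the embeddings $\delta f$ and $-\delta f$ together with $m-1$ zero embeddings, all with $\sigma=1$. Reveal all utilities after each round. We may then assume that the learner fills all $m$ slots, so every slate contains at least one of the two nonzero embeddings.

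The laws of the history under $\pm f$ have relative entropy at most $4\delta^2T=1/16$. By Pinsker's inequality, in each round the slate contains the item of mean $-\delta$ with probability at least $1/4$, averaged over the two signs.

The utilities of such a slate are within total variation $\delta\le1/(8m)$ of independent standard normals. The item of mean $-\delta$ is therefore chosen with probability at least $1/(2m)$. Replacing it by the omitted item raises its mean by at least $\delta$. By convexity of $F_u$ in $u$, this gains at least $\delta/(2m)$. The average regret is thus at least $T\delta/(8m)=\sqrt T/(64m)$. ∎

*Proof of Theorem 3.* We hide one good item in a large group and in one block of rounds. Comparisons within the group are costly, and outside that block they are almost uninformative. Gollapudi et al. (2021) also use exponentially many candidates in their lower bound for local feedback.

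*Construction.* Set

$$n=m+1,\qquad s=\frac1{30\sqrt{\ln T}},\qquad J=\big\lfloor(s^2T^2/n)^{1/5}\big\rfloor,\qquad\delta=\frac s{\sqrt{nJ}},\qquad M=20nT.$$

For large $T$ we have $J\geq T^{1/6}$, $\ \delta\le1/10$, and $\delta T/J\geq J$.

Let $p=\lceil64\ln(M+1)\rceil$. There are normalized indicator vectors $z_0,\dots,z_M\in\mathbb R^{8p}$ of $p$-element sets whose pairwise inner products lie in $[0,1/4]$. To obtain them, pick one coordinate at random from each of $p$ groups of eight. By Hoeffding's inequality, a given pair fails with probability at most $\exp(-p/32)$, and a union bound applies. We work in $\mathbb R\times\mathbb R^{8p}\times\mathbb R^{8p}$, padded with zeros to dimension $d$.

Every round offers an *anchor* with embedding 0 and covariance $T^{-2}I$. Form $J$ blocks of $\lfloor T/J\rfloor$ rounds. Leftover rounds offer only the anchor. Block $j$ also offers the items $k=1,\dots,M$, with

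$$\mu_k=\tfrac12\big(-1-\delta/2,\ z_j,\ \delta z_k\big),\qquad\Sigma_k=T^{-2}I+s^2\Pi_j.$$

Here $\Pi_j$ projects onto the coordinates of the middle factor that lie outside the support of $z_j$. These covariances are diagonal.

Under the user $\theta^{i,h}=(1,z_i,z_h)/\sqrt3$, item $k$ in block $j$ has

$$u_k=\frac{z_i^\top z_j-1+\delta(z_h^\top z_k-1/2)}{2\sqrt3},\qquad\sigma_k^2=T^{-2}+\frac{s^2}3(1-z_i^\top z_j).$$

There are two kinds of block.

- If $j\ne i$, all non-anchor items have $u_k\le-1/5$ and a common standard deviation in $[s/2,s]$. By Gaussian tail bounds, every slate has value at most $1/T$, and a slate without the anchor has value at most $-1/10$.
- If $j=i$, all standard deviations equal $1/T$. Item $h$ has $u_h\geq\delta/7$, and every other non-anchor item has $u_k\le-\delta/14$.

*The null user.* Call a round *risky* if its slate omits the anchor. Under $\theta^{0,0}$, every block is of the first kind. If the expected number of risky rounds is at least $J/20$, then $\mathrm{Reg}_1(T)\geq J/200-1$, and we are done.

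Otherwise, some block $i$ contains a risky round with probability at most $1/20$. Since at most $nT$ items are ever shown, some item $h$ is shown with probability at most $1/20$. Let $\mathcal A$ be the event that every slate in block $i$ contains the anchor and omits $h$. Its probability under $\theta^{0,0}$ is at least $9/10$.

*Change of measure.* Modify both users $\theta^{0,0}$ and $\theta^{i,h}$ so that they take the anchor whenever it is shown and all other displayed items have negative mean. Outside block $i$, and in every block for the null user, such an item beats the anchor with probability at most $\exp(-1/(100s^2))=T^{-9}$. In the remaining case the probability is at most $\exp(-\delta^2T^2/784)$. For large $T$, the modification therefore changes the law of the whole interaction by at most $1/T$ in total variation.

Before block $i$, the two modified users differ only in risky rounds. In such a round, subtract the common part of the means and divide by the common standard deviation. Under either user, the choice is then the argmax of at most $n$ independent unit-variance Gaussians with means in $[0,\delta/(\sqrt3s)]$. The round contributes at most $n\delta^2/(6s^2)=1/(6J)$ to the relative entropy from the null law to the alternative. The total before block $i$ is at most

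$$\frac{J/20+1}{6J}\le\frac1{60}.$$

As long as the conditions of $\mathcal A$ hold, both modified users take the anchor in block $i$. So $\mathcal A$ has the same conditional probability for both, given the earlier history. By Pinsker's inequality, its probability under the unmodified user $\theta^{i,h}$ is at least

$$\frac9{10}-\frac1{10}-\frac2T\geq\frac12.$$

*Regret under the alternative.* Outside block $i$, each round has regret at least $-1/T$. In block $i$, every slate satisfies $F_u(S)\le\max_{k\in S}u_k+\sqrt{2\ln n}/T$, and on $\mathcal A$ the maximum on the right is zero. Thus

$$\mathrm{Reg}_1(T)\geq\frac12\Big\lfloor\frac TJ\Big\rfloor\frac\delta7-1-\sqrt{2\ln n}\geq\frac J{28}-1-\sqrt{2\ln T}=\Omega(J).$$

This proves the first claim.

For the second, replace each $\Sigma_k$ by $\sigma_k^2I$, with $\sigma_k$ as above, and hide it from the learner. The embeddings and the laws of all utilities are unchanged, so the same argument applies. ∎
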